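# Unconditional stationarization of large deviation fully lifted blirp interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stojnic's large deviation version of stationarized fully lifted interpolation connects a nested free energy of a *bilinearly indexed random process* (blirp) to a decoupled function. It assumes that a path of stationary points exists and that the overlaps concentrate along it. We prove an identity of this kind without either assumption. It holds for arbitrary finite index sets, an arbitrary coupling to the reference configuration, every exponent $p>0$, and both signs of the inner exponent $s$. It extends to any nesting depth and to any Lipschitz function of finitely many Gaussian projections. On the $r$-th level of lifting the error is $O(r^{-1/10})$ in high dimensions, uniformly over the sets. The sets are cut into polynomially many cells, and the overlaps become $\lceil p\rceil\times\lceil p\rceil$ matrices. An example shows that the original decoupled function does not by itself determine the answer. As an application, we obtain the limiting *local entropy* of binary perceptrons with a Lipschitz loss.

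**Index Terms: Random processes; lifting; stationarization; large deviations; local entropy.**

## 1 Introduction

Gaussian comparisons replace a hard random problem by a decoupled one. The inequalities of Slepian and Gordon [1,2] generally do so at a loss. For spin glasses the loss is removed by a hierarchy of auxiliary fields [3,4,5]. Stojnic's fully lifted interpolation [6] carries this hierarchy over to processes $y^TGx$ with arbitrary index sets, a class that includes perceptrons and the Hopfield and Little models.

*Atypical* features require one more summation. The local entropy of Baldassi et al. [7,8] rewards a reference configuration for having many good configurations nearby, and has been proposed as an explanation of computational gaps (see also [9,10]). With this in mind, [11] studies

$$
\Xi=\frac1{pn}\,\mathbb E\log\sum_{\bar x\in\bar{\mathcal X}}\Big(\sum_{x\in\mathcal X}e^{f_{\bar x}(x)}\Big(\sum_{y\in\mathcal Y}e^{\beta\sqrt n\,y^TGx}\Big)^{s}\Big)^{p}.\tag{1}
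$$

Here $G\in\mathbb R^{m\times n}$ is standard Gaussian, the sets are finite, $p>0$, and $s\neq0$. We have normalized by $n$, absorbed constants into $f$, and written the inverse temperature as $\beta\sqrt n$, the scale on which $G$ matters. The main result of [11] (Theorem 3 and Corollary 1 there) equates this quantity with a stationary value of a decoupled function. It assumes that a path of stationary points spans the whole interpolation and that the overlaps of the coupled model concentrate along it.

Much has since been proved for *typical* features. Following Mourrat's one-sided bound [12], the free energies of non-convex Ising, spherical and vector spin glasses were identified in [13,14,15,16,17]. Those of the Ising and spherical perceptrons were found in [18], and [19] explains their min-max form. These results concern product or spherical configuration spaces and do not include the sum over $\bar x$. For non-convex min-max problems with matrix variables, [20] gives a one-sided comparison.

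We determine (1) in full generality. With $K=\lceil p\rceil$, Theorem 1 gives, for large $n$,

$$
\Big|\,K\,\Xi-\max_{\text{cells}}\ \min_P\ \max_b\ \psi(P,b,0)\Big|\le Cr^{-1/10}.
$$

Here $\psi(\cdot,\cdot,0)$ is a decoupled function with $r$ levels, and the cells are defined through decoupled quantities alone. No product structure, symmetry, convexity, or bound on cardinalities is needed. The theorem also supplies a path along which the interpolating function is constant up to the same error.

Several ingredients are borrowed. Expanding an integer power into real replicas is standard [8]. Obtaining concentration from second order conditions at a maximum is Mourrat's idea [12], and adaptively chosen paths appear in [17,21]. Log-concavity of the disorder given the configuration is used, for Hamiltonians linear in the disorder, in [15,16,22] and the references therein. Concavity at a prescribed marginal comes from [16], which is the closest earlier work.

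The new part is the lower bound. Arbitrary sets admit no cavity method, and for $s<0$ the log-concavity argument fails. We recover it by revealing $G$ in small pieces, and we select the whole interpolating path at once with Brouwer's theorem.

Section 2 introduces the interpolating function and computes its derivatives. Section 3 studies systems with a prescribed marginal. Section 4 stationarizes the path and contains the main theorem.

## 2 Derivatives – $r$-th level of lifting

We write $|\cdot|$ for the Euclidean (Frobenius) norm and $\|\cdot\|$ for the operator norm. Inner products and traces of sequences of matrices are summed over the components.

A *nested model* consists of:

- a finite set $\Sigma$ of tuples $\sigma=(\sigma_1,\dots,\sigma_D)$, with exponents $0<\theta_1\le\dots\le\theta_D=1$;
- a function $f:\Sigma\to\mathbb R$ and matrices $X=X(\sigma)\in\mathbb R^{n\times K}$ with columns in the unit ball;
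- an $L\sqrt n$-Lipschitz function $\Phi:\mathbb R^{m\times K}\to\mathbb R$, where $m\le\alpha n$.

We call $\Phi$ *separable* if it is a sum of $L$-Lipschitz functions, one for each row. Let $\mathcal N[g]$ be the number obtained by applying $g\mapsto\theta_j^{-1}\log\sum_{\sigma_j}e^{\theta_jg}$ for $j=D,\dots,1$. Our object is

$$
F=\tfrac1n\,\mathbb E\,\mathcal N[f+\Phi(GX)].\tag{2}
$$

To recover (1), put $K=\lceil p\rceil$ and write $(\sum_x\cdots)^p=((\sum_x\cdots)^K)^{p/K}$. Take $X=[x^1,\dots,x^K]$, $\sigma=(\bar x,X)$, $\theta_1=p/K$, and

$$
f=\sum_{i=1}^Kf_{\bar x}(x^i),\qquad \Phi([z^1,\dots,z^K])=s\sum_{i=1}^K\log\sum_{y}e^{\beta\sqrt n\,y^Tz^i}.\tag{3}
$$

Then $F=K\Xi$. Iterating this step turns any fixed number of nested sums with positive powers into a nested model.

Fix a large $r$ and a grid $0<\mathbf m_1<\dots<\mathbf m_r=1$ that contains the $\theta_j$ and satisfies $\mathbf m_1\le2/r$ and $d_k:=\mathbf m_{k+1}-\mathbf m_k\le 2/r$. Set

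$$
\delta=r^{-1/5},\qquad\eta=r^{-3},\qquad\rho=\sqrt\alpha+3 .
$$

Constants $C$ depend only on $\alpha,K,L,D$. Constants with subscript $r$ may also depend on the grid. We take $n$ large in terms of all fixed parameters, and every $o(1)$ is uniform over the models.

### 2.1 The lifting operator

Let $\mathbb B=\{Z\in\mathbb R^{m\times K}:|Z|\le R\sqrt n\}$, where $R=R(\alpha,K,L)$ is large. A *label* $\omega=(\sigma,Z)$ ranges over a set $\Omega\subset\Sigma\times\mathbb B$ of positive counting $\times$ Lebesgue measure. Let

$$
\xi=(G,u_1,\dots,u_r,h_1,\dots,h_{r-1}),\qquad u_k\in\mathbb R^{m\times K},\quad h_k\in\mathbb R^{n\times K},
$$

have the standard Gaussian law $\gamma$. The product of these measures is the *reference measure*.

Level $k\ge1$ consists of $u_k$, $h_k$, and the $\sigma_j$ with $\theta_j=\mathbf m_k$. Level $r$ also contains $Z$. Level $0$ consists of $G$ and has exponent $\mathbf m_0:=\mathbf m_1$. For a function $H(\omega,\xi)$, set to $-\infty$ off $\Omega$, define

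$$
W_r=H,\qquad W_{k-1}=\frac1{\mathbf m_k}\log\int_{\text{level }k}e^{\mathbf m_kW_k},\qquad \mathcal L[H]=W_{-1}.
$$

The *tilted law* $\mathbb P$ draws level $k$ with conditional density $e^{\mathbf m_k(W_k-W_{k-1})}$. Its joint density is

$$
\exp\Big(H-\sum_{k=1}^{r-1}d_kW_k-\mathbf m_1\mathcal L[H]\Big).\tag{4}
$$

Let $\mathbb E_k$ be its expectation given the levels up to $k$, with $\mathbb E=\mathbb E_{-1}$. The differences $W_k[H+g]-W_k[H]$ obey the same recursion with the kernels of $\mathbb P$ in place of the reference measure. Jensen's inequality therefore gives

$$
\mathbb E_kg\le\frac1{\mathbf m_1}\log\mathbb E_ke^{\mathbf m_1g}\le W_k[H+g]-W_k[H]\le\log\mathbb E_ke^{g}.\tag{5}
$$

Thus the first derivative of $W_k$ in direction $g$ is $\mathbb E_kg$, and the second is at least $\mathbf m_1\operatorname{Var}_kg$. We also get a *covering bound*: if $j$ sets cover $\Omega$, restricting to the most probable one lowers $\mathcal L$ by at most $(\log j)/\mathbf m_1$.

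Let $\mathsf D$ be the sum of the levels' conditional relative entropies, weighted by $1/\mathbf m_k$. Then $\mathrm{KL}\le\mathsf D\le\mathrm{KL}/\mathbf m_1$, and telescoping gives, for any law $\mathbb P'$,

$$
\mathbb E'H-\mathsf D(\mathbb P'\|\text{reference})=\mathcal L[H]-\mathsf D(\mathbb P'\|\mathbb P).\tag{6}
$$

### 2.2 The interpolating function

Consider parameters $\mathsf s=(J,\tau,a,b)$. Here $J\in\mathbb R^{m\times n}$ and $\tau\in[0,1]$. The sequences $a=(a_k)_{k\le r}$ and $b=(b_k)_{k<r}$ consist of positive semidefinite $K\times K$ matrices, with $\operatorname{tr}a\le K$ and $\operatorname{tr}b\le2r$. With $\varphi_\delta$ the $N(0,\delta I)$ density, set

$$
\begin{aligned}
U&=(J+\sqrt\tau G)X+\mathsf u,\qquad \mathsf u=\sum_ku_ka_k^{1/2},\qquad Y=(Z-U)/\delta,\\
H_{\mathsf s}&=f(\sigma)+\sqrt n\sum_k\langle h_kb_k^{1/2},X\rangle+\Phi(Z)+\log\varphi_\delta(Z-U).
\end{aligned}\tag{7}
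$$

A *system* is $H=H_{\mathsf s}-v$ on some $\Omega$, where the *potential* $v(\omega)$ is bounded. All estimates below are uniform in $\Omega$ and $v$.

Call $A\subset\Sigma$ *thin* if $|X^TX-S|\le1/n$ on $A$, where $S$ is the Gram matrix of a chosen member. Define

$$
\mathcal P_S=\{P:\ 0=P_0\preceq P_1\preceq\dots\preceq P_r=S\},\qquad \mathcal Q=\{b:\ b_k\succeq0,\ \operatorname{tr}b\le r\},
$$

$$
\Delta P_k=P_k-P_{k-1},\qquad T_k(P)=S-\sum_{j=k}^{r-1}d_jP_j .
$$

For thin $A$ and $\Omega=A\times B$, the analogue of the function $\psi_1$ of [11] is

$$
\psi_{A,B}(P,b,t)=\tfrac1n\mathcal L\big[H_{(0,t,(1-t)\Delta P,b)}\big]-\tfrac12\langle T(P),b\rangle .\tag{8}
$$

The sequence $P$ plays the role of $\mathbf p$ in [11], and $b$ that of the increments of $(1-t)\mathbf q$. Our levels are numbered in the opposite order.

At $t=1$ and $b=0$, (8) is the coupled free energy $F_{A,B}:=\frac1n\mathcal L[H_{(0,1,0,0)}]$. At $t=0$ the matrix $G$ disappears and

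$$
\psi_{A,B}(P,b,0)=\Lambda_A(b)+\Psi_B(P)-\tfrac12\langle T(P),b\rangle,\tag{9}
$$

where, with labels $\sigma\in A$ and $Z\in B$ respectively,

$$
\Lambda_A(b)=\tfrac1n\mathcal L\Big[f+\sqrt n\sum_k\langle h_kb_k^{1/2},X\rangle\Big],\qquad
\Psi_B(P)=\tfrac1n\mathcal L\Big[\Phi(Z)+\log\varphi_\delta\Big(Z-\sum_ku_k(\Delta P_k)^{1/2}\Big)\Big].
$$

***Moment bounds.*** Let $g=|Z-U|^2/2\delta$. The function $H+g$ involves neither $G$ nor $u$, so these variables are standard Gaussian under its tilted law. Applying (5) from $H$ to $H+g$ and then back gives

$$
\frac1{\mathbf m_1}\log\mathbb E_0e^{\mathbf m_1g}\le\frac C\delta\big(n+\|J+\sqrt\tau G\|^2\big),\qquad \frac1{\mathbf m_1}\log\mathbb Ee^{\mathbf m_1g}\le\frac C\delta\big(n+\|J\|^2\big).
$$

Hence, for $\|J\|\le\rho\sqrt n$,

$$
\mathbb E_0|Y|^2\le C\delta^{-2}(n+\|G\|^2),\qquad \mathbb E|Y|^4\le C\delta^{-4}n^2 .\tag{10}
$$

Next put $\|\xi\|^2=\|G\|^2+|u|^2+|h|^2$, and let $H^0$ collect the terms of $H$ that do not involve $\xi$. Then

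$$
-C_r(n+\|J\|^2+\|\xi\|^2)\le H-H^0\le C_r\sqrt n\,|h|,
$$

where $-|Z-U|^2/2\delta$ is counted in $H-H^0$. Let $g$ now be one quarter of the part of $\|\xi\|^2$ on levels above $k$. Use $\mathbb E_kg\le W_k[H+g]-W_k[H]$ and compare both terms with $W_k[H^0]$ through (5). This gives

$$
\mathbb E_k\|\xi\|^2\le C_r\big(n+\|J\|^2+\|\xi_{\le k}\|^2\big),\qquad k\ge-1 .\tag{11}
$$

On a thin set, replace the factor $(X^TX)^{1/2}$ in the polar decomposition of $X$ by $S^{1/2}$. This moves $X$ by $O(n^{-1/2})$, and by (5) and (11) it changes (8) and $\Lambda_A$ by $o(1)$. *We therefore assume $X^TX=S$ whenever we work within a thin set.*

### 2.3 Computing the derivatives

Set $M_k=\mathbb E_kX$ and $Y_k=\mathbb E_kY$. For $1\le k<r$ put

$$
P^*_k=\mathbb EM_k^TM_k,\qquad Q_k^*=\tfrac1n\mathbb EY_k^TY_k .
$$

Both sequences are increasing, and $P^*$ defines an element of $\mathcal P_S$. Let $\mathbb E^{(k)}$ denote expectation over two samples from $\mathbb P$, the second one primed, that share the levels up to $k$ and are conditionally independent afterwards.

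We have $\nabla W_j=\mathbb E_j\nabla H$ and $\nabla_GH=\sqrt\tau\,YX^T$. Gaussian integration by parts in (4) gives

$$
\mathbb E_{k-1}[h_k^TX]=\sqrt n\,b_k^{1/2}\Big(S-\sum_{j\ge k}d_j\mathbb E_{k-1}M_j^TM_j\Big),\qquad \nabla_b\mathcal L=\frac n2\,T(P^*).\tag{12}
$$

In the same way, with $E=\mathbb EY^TY-\frac m\delta I$,

$$
\nabla_{a_k}\mathcal L=\frac12\Big(E-n\sum_{j\ge k}d_jQ^*_j\Big),\qquad
\partial_\tau\mathcal L=\frac12\langle S,E\rangle-\frac12\sum_kd_k\mathbb E^{(k)}\langle X^TX',Y^TY'\rangle .
$$

If $\tau$ grows at unit rate while $a$ decreases at rate $\Delta P$, the terms containing $E$ cancel:

$$
\frac{d\mathcal L}{d\tau}=-\frac12\sum_{k=1}^{r-1}d_k\,\mathbb E^{(k)}\langle X^TX'-P_k,\ Y^TY'\rangle .\tag{13}
$$

In particular, $\mathcal L/n$ is $C$-Lipschitz in $b$ for the norm $\sum_k|b_k|$. For $\|J\|\le\rho\sqrt n$, its derivatives in $a_k$ and $\tau$ are at most $C\delta^{-2}$.

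### 2.4 Concentration of overlaps

**Proposition 1.** *Suppose that $b_k\succeq r^{-4}I$ for all $k$, and let $\mathsf v$ be the largest variance of an entry of any $h_k^TX/\sqrt n$. Then*

$$
\sum_{k=1}^{r-1}d_k\,\mathbb E^{(k)}|X^TX'-P_k^*|^2\le\frac Cr+C_r\Big(\mathsf v+\frac1n\Big).
$$

*Proof.* The term $k=r-1$ is at most $C/r$, so let $k\le r-2$. Put $e_k=\mathbb E|M_{k+1}-M_k|^2$ and note that $\sum_ke_k\le K$.

By (12), the entries of $D_k=\sum_{j\ge k}d_j\mathbb E_{k-1}M_j^TM_j$ have variance at most $C_r\mathsf v$. The same then holds for

$$
\mathbb E_kM_{k+1}^TM_{k+1}=(D_{k+1}-\mathbb E_kD_{k+2})/d_{k+1},\qquad D_r=0.
$$

This matrix differs from $M_k^TM_k$ by at most $\mathbb E_k|M_{k+1}-M_k|^2\le K$. Therefore

$$
\mathbb E|M_k^TM_k-P_k^*|^2\le Ce_k+C_r\mathsf v .
$$

Given the other variables up to level $k+1$, the density of $h_{k+1}$ is proportional to $\exp(-|h_{k+1}|^2/2+\mathbf m_{k+1}W_{k+1})$. Its Fisher information in any direction $V$ is nonnegative, so $\mathbf m_{k+1}\mathbb E_k\partial_V^2W_{k+1}\le|V|^2$. By (5),

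$$
\partial_V^2W_{k+1}\ge\mathbf m_1n\operatorname{Var}_{k+1}\langle Vb_{k+1}^{1/2},X\rangle .
$$

Hence $\mathbb E_k\langle V,X-M_{k+1}\rangle^2\le C_r|V|^2/n$ for every $V$. It follows that both terms on the right of

$$
X^TX'-M_k^TM_k=(X-M_k)^TX'+M_k^T(X'-M_k)
$$

have second moment at most $Ce_k+C_r/n$. Sum over $k$, using $d_k\le2/r$. ∎

## 3 Prescribed marginals

Throughout this section $\Omega\subset A\times\mathbb B$ with $A$ thin. We use the following standard facts [23]. A $c$-strongly log-concave law $\nu$ satisfies the Poincaré inequality with constant $1/c$, and for every law $\nu'$,

$$
c^2\,\mathcal W_2^2(\nu',\nu)\le2c\,\mathrm{KL}(\nu'\|\nu)\le\mathbb E_{\nu'}\big|\nabla\log\tfrac{d\nu'}{d\nu}\big|^2.\tag{14}
$$

The second inequality, the log-Sobolev inequality, tensorizes and implies the other two.

### 3.1 Conditioning on the label

Let $\pi$ be the density of $\omega$ under $\mathbb P$, and let $\mathbb P_\omega$ be the law of $\xi$ given $\omega$. For two parameter sets put

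$$
\mathsf d=|J-J'|/\sqrt n+|\sqrt\tau-\sqrt{\tau'}|+|a^{1/2}-a'^{1/2}|+|b^{1/2}-b'^{1/2}| .
$$

**Proposition 2.** *There are $\tau_r,c_r>0$ such that the following holds for systems with $\tau\le\tau_r$. The constants $C_r$ below may depend on an upper bound for $\|J\|/\sqrt n$.*

*(i) Every $\mathbb P_\omega$ is $c_r$-strongly log-concave, and $\mathbb E_\omega\|\xi\|^2\le C_rn$.*

*(ii) For two systems on $\Omega$ and labels $\omega=(\sigma,Z)$, $\omega'=(\sigma,Z')$,*

$$
\|\log\pi-\log\pi'\|_\infty\le C_r(n\mathsf d+\|v-v'\|_\infty),\qquad
\mathcal W_2^2(\mathbb P_\omega,\mathbb P'_{\omega'})\le C_r\big(n\mathsf d+\|v-v'\|_\infty+\sqrt n|Z-Z'|\big).
$$

*(iii) For every density $\pi$ with bounded logarithm, there is a unique potential $v^\pi_{\mathsf s}$ such that $H_{\mathsf s}-v^\pi_{\mathsf s}$ has marginal $\pi$ and $\mathcal L=0$. Moreover,*

$$
\|v^\pi_{\mathsf s}-v^{\pi'}_{\mathsf s'}\|_\infty\le C_r(n\mathsf d+\|\log\pi-\log\pi'\|_\infty).
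$$

*Proof.* By (4), $\mathbb P_\omega$ has density proportional to $e^{-V}$, where

$$
V=\tfrac12|\xi|^2-H_{\mathsf s}(\omega)+\sum_kd_kW_k .
$$

(i) Compare with the label-free quadratic form $H^\circ=-(1+\sqrt\tau)|\mathsf u|^2/2\delta$, and mark its associated objects by $\circ$. Since

$$
|\mathsf u+\sqrt\tau GX|^2\le(1+\sqrt\tau)|\mathsf u|^2+2K\sqrt\tau|G|^2,
$$

the function $H-H^\circ+K\sqrt\tau|G|^2/\delta$ is convex in $\xi$ for each label. The differences $W_k-W_k^\circ$ obey the lifting recursion with the kernels of $\mathbb P^\circ$. Under these kernels, $u_k$ is a linear function of its predecessors plus an independent Gaussian. Hölder's inequality then shows inductively that $W_k-W^\circ_k+K\sqrt\tau|G|^2/\delta$ is convex.

Also $\|\nabla^2(H-H^\circ)\|\le C_r\sqrt\tau$. Hence $\nabla^2V\succeq\nabla^2V^\circ-C_r\sqrt\tau I$. Under $\mathbb P^\circ$, the variables $G,h$ are standard. The rows of $u$ are independent copies of a nondegenerate Gaussian vector in $\mathbb R^{rK}$, whose covariance is continuous in $(a^{1/2},\tau)$. By compactness $\nabla^2V^\circ\succeq2c_rI$, which proves log-concavity for small $\tau$.

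By (11), $|\nabla V-\xi|\le C_r(\sqrt n+\|\xi\|)$. So (14) gives $\mathcal W_2^2(\gamma,\mathbb P_\omega)\le C_rn$, and the moment bound follows.

(ii) We have $|H_{\mathsf s}-H_{\mathsf s'}|\le C_r\mathsf d(n+\|\xi\|^2)$. By (5) and (11),

$$
|V-V'|\le C_r\big(\mathsf d+|Z-Z'|/\sqrt n\big)(n+\|\xi\|^2)+\|v-v'\|_\infty .
$$

By Jensen's inequality, both $|\log\int e^{-V}-\log\int e^{-V'}|$ and $\mathrm{KL}(\mathbb P_\omega\|\mathbb P'_{\omega'})$ are at most $\mathbb E_\omega|V-V'|+\mathbb E'_{\omega'}|V-V'|$. Together with (i) and (14), this proves the second claim. For the first, (4) gives

$$
\log\pi=\mathcal Tv-v-\mathbf m_1\mathcal L,\qquad \mathcal Tv(\omega):=\log\mathbb E_\gamma\exp\Big(H_{\mathsf s}(\omega)-\sum_kd_kW_k[H_{\mathsf s}-v]\Big).
$$

We have just bounded the change of $\mathcal Tv$, and the constant is fixed by $\int\pi=1$.

(iii) The map $\mathcal T$ preserves bounded functions, is increasing, and satisfies $\mathcal T(v+c)=\mathcal Tv+(1-\mathbf m_1)c$. It is therefore a contraction in the supremum norm. So $v=\mathcal Tv-\log\pi$ has a unique solution, and normalization forces $\mathcal L=0$. Stability of the fixed point follows from $\|\mathcal T_{\mathsf s}v-\mathcal T_{\mathsf s'}v\|_\infty\le C_rn\mathsf d$. ∎

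Define the *overlap of a label* by $\hat P_k(\omega)=\mathbb E_\omega[M_k^TX]$, $1\le k<r$. Its $\pi$-average is $P_k^*$. The identity $\mathbb E_\omega\nabla_{h_k}V=0$ gives

$$
\mathbb E_\omega[h_k^TX]=\sqrt n\,b_k^{1/2}\,T_k(\hat P(\omega)).
$$

When all $b_k\succeq\eta I$, this makes $\hat P(\omega)$ an affine function of $\mathbb E_\omega h/\sqrt n$. With the Poincaré inequality, we obtain in the setting of Proposition 2

$$
|\hat P(\omega)-\hat P'(\omega')|\le C_r\Big(\mathsf d+\frac{\mathcal W_2(\mathbb P_\omega,\mathbb P'_{\omega'})}{\sqrt n}\Big),\qquad \mathsf v\le C_r\Big(\frac1n+\operatorname{Var}_\pi\hat P\Big).\tag{15}
$$

### 3.2 Concavity

Write $\pi(v)=\int v\,d\pi$. By (5),

$$
\pi(v^\pi_{\mathsf s})=\min_v\{\mathcal L[H_{\mathsf s}-v]+\pi(v)\}.\tag{16}
$$

The next statement and the route to it are due to [16]. That route passes through truncated cascades and the matrix-weighted Brascamp–Lieb inequality of [24]. We give the proof because our labels are summed on several levels.

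**Proposition 3.** *For $\tau=0$, the function (16) is concave in $b$.*

*Proof.* ***A single level.*** Let $\ell(z)=\log\sum_ie^{z_i}$, $\mu=\nabla\ell$, and $\mathsf C=\nabla^2\ell$. Let $z$ be the sum of a log-concave vector and an independent centered Gaussian vector with covariance $\Gamma_0+t\mathsf A$. For a positive probability vector $\pi$, we claim that $\min_g\{\mathbb E\ell(z+g)-\pi^Tg\}$ is concave in $t$.

By continuity we may take the covariance positive definite. Then $z+g$ has a smooth density $e^{-\mathcal V}$ with $\mathcal V$ convex, and the minimizer is smooth in $t$ modulo constants. By the heat equation, the second derivative in $t$ is

$$
\min_w\mathbb E\Big(\tfrac12\sum_{i,j}\mathsf A_{ij}\partial_{ij}+w^T\nabla\Big)^2\ell
=\min_w\mathbb E(\mathsf A\mu-w)^T\mathsf C(\mathsf A\mu-w)-\tfrac12\mathbb E\operatorname{tr}(\mathsf{AC})^2,\tag{17}
$$

where half the diagonal of $\mathsf A$ has been absorbed into $w$.

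Equip vector-valued functions, taken modulo multiples of $\mathbf 1$, with the inner product $(w,w')=\mathbb E\,w^T\mathsf Cw'$. The adjoint of $\partial_j$ and the commutators are

$$
\partial_j^*w=-\partial_jw+(\partial_j\mathcal V)w-(e_j-\mu_j\mathbf 1)\odot(w-(\mu^Tw)\mathbf 1),\qquad
[\partial_k,\partial_j^*]w=(\partial_{jk}\mathcal V+\mathsf C_{jk})w+(\mathsf Cw)_ke_j .
$$

Here $e_j$ is a basis vector and $\odot$ is the entrywise product. Let $\square=\sum_j\partial^*_j\partial_j$. For smooth compactly supported $\chi$, let $\mathsf B=\mathsf C^{1/2}[\partial_1\chi,\partial_2\chi,\dots]\mathsf C^{1/2}$. Commuting the derivatives and dropping nonnegative terms gives

$$
(\square\chi,\square\chi)\ge\mathbb E\big(|\mathsf B|^2+\operatorname{tr}\mathsf B^2\big)=2\,\mathbb E\big|\tfrac12(\mathsf B+\mathsf B^T)\big|^2 .
$$

On the other hand, $(\mathsf A\mu,\square\chi)=\mathbb E\langle\mathsf C^{1/2}\mathsf A\mathsf C^{1/2},\mathsf B\rangle$. Since $\mathsf A$ is symmetric,

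$$
(\mathsf A\mu,\square\chi)^2\le\tfrac12\mathbb E\operatorname{tr}(\mathsf{AC})^2\cdot(\square\chi,\square\chi).
$$

A function $w$ orthogonal to all $\square\chi$ is smooth by ellipticity and solves $\square w=0$. For a scalar cutoff $\zeta$ we then have $\sum_j(\partial_j(\zeta w),\partial_j(\zeta w))=(|\nabla\zeta|w,|\nabla\zeta|w)$, so $w$ is constant. The functions $\square\chi$ are thus dense in the orthogonal complement of the constants, and (17) is nonpositive.

***Reduction to a single level.*** Fix $n$. Passing to the kernels of $\mathbb P^\circ$, as in Proposition 2, removes the term $-|\mathsf u|^2/2\delta$. What remains is a function of the label plus one independent Gaussian field per level. Rounding $Z$ inside these fields to a fine grid changes $\mathcal L$ arbitrarily little, uniformly in $v$. Since $Z$ has exponent one, minimizing over $v$ within a grid cell then contributes only a constant. So we may take $\Omega$ finite. The field on level $r$ integrates to a function of the label that does not depend on $b$.

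Let $\Gamma_1<\Gamma_2<\cdots$ be a unit Poisson process, $0<\mathbf m<1$, and $y_i$ i.i.d. positive marks. We use the standard identity [5, Chapter 2]

$$
\sum_i\Gamma_i^{-1/\mathbf m}y_i\overset d=(\mathbb Ey_1^{\mathbf m})^{1/\mathbf m}\sum_i\Gamma_i^{-1/\mathbf m}.
$$

For sums of independent such series, the quantities $\mathbb Ey_1^{\mathbf m}$ add. Build a tree using, on each level $k<r$, an independent process for every parent and every value of the labels summed on that level. Attach an independent copy of the level's field to each point. Then $\mathcal L$ equals, up to a constant, the expected logarithm of the weighted sum over the leaves.

Keep the first $I$ points of each process, in random order. Their logarithms have density proportional to $\exp(\sum_is_i-e^{\max_is_i})$, which is log-concave. So the leaves $(\omega,\mathbf i)$, $\mathbf i\in\{1,\dots,I\}^{r-1}$, carry a vector $z$ of the form above, with covariance affine in $b$.

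Apply the claim with $\pi\otimes\text{uniform}$. By convexity and the symmetry of the indices, the minimizing $g$ depends on $\omega$ only. As $I\to\infty$, the functions being minimized increase, and they are continuous and coercive modulo constants. Their minima therefore converge to (16), up to a constant. ∎

### 3.3 A single interpolating step

**Proposition 4.** *Fix $\kappa>0$ and $0<\epsilon\le\tau_r$. Let $\mathsf s=(J,0,a,b)$ with $\|J\|\le\rho\sqrt n$ and all $b_k\succeq\eta I$, and let $\hat P$ belong to the system with marginal $\pi$. Fix also $b'$, and $P\in\mathcal P_S$ with $a_k\succeq\epsilon\Delta P_k$ for all $k$. Outside a set of $\pi$-measure $o(1)$, we have $\operatorname{dist}(\hat P(\omega),\mathcal P_S)\le\kappa$, and $|\hat P(\omega)-P|\le3\kappa$ implies*

$$
v^\pi_{(J,0,a,b')}(\omega)-v^\pi_{\mathsf s}(\omega)\le\tfrac n2\langle T(P),b'-b\rangle+C_r\kappa n,\tag{18}
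$$

$$
v^\pi_{(J,\epsilon,a-\epsilon\Delta P,b)}(\omega)-v^\pi_{\mathsf s}(\omega)\ge-\epsilon n\big(Cr^{-1/10}+C_r(\kappa+\epsilon^{1/4})\big).\tag{19}
$$

*Proof.* Let $E\subset\Omega$ have $\pi(E)\ge1/n$, and let $\pi_E=\pi(\cdot\,|E)$. For any of the parameter sets above, let $v^E,\mathbb P^E,\hat P^E$ belong to the marginal $\pi_E$ on $E$.

By (6), $\mathbb P^E$ maximizes $\mathbb E'H_{\mathsf s}-\mathsf D(\mathbb P'\|\text{reference})$ among laws with marginal $\pi_E$, and the maximum is $\pi_E(v^E)$. The same expression equals $\pi_E(v)-\mathsf D(\mathbb P'\|\mathbb P)$. Comparing with $\mathbb P'=\mathbb P(\cdot\,|E)$ gives

$$
0\le\pi_E(v-v^E)=\mathsf D(\mathbb P^E\|\mathbb P)\le(\log n)/\mathbf m_1 .\tag{20}
$$

The chain rule for relative entropy, (14) and (15) then give $\pi_E(|\hat P^E-\hat P|^2)=o(1)$.

Since $\pi_E(\hat P^E)\in\mathcal P_S$, no such $E$ can have all its values of $\hat P$ within $\kappa/2$ of a point at distance more than $\kappa$ from $\mathcal P_S$. A finite covering of the bounded range of $\hat P$ proves the first assertion.

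Now suppose that $|\hat P-P|\le3\kappa$ on $E$. By (12), (16) and Proposition 3, $\frac n2T(\pi_E(\hat P^E))$ is a supergradient of $\pi_E(v^E)$ at $b$. With (20), this proves the $\pi_E$-average of (18).

Next follow $(J,\tau,a-\tau\Delta P,b)$ for $0\le\tau\le\epsilon$, keeping the marginal $\pi_E$. Here $\mathsf d\le C_r\sqrt\epsilon$, so by Proposition 2 and (15), $\hat P^E$ moves by at most $C_r\epsilon^{1/4}$. Proposition 1 and (15) give

$$
\sum_kd_k\mathbb E^{(k)}|X^TX'-P_k|^2\le C/r+C_r(\kappa^2+\sqrt\epsilon).
$$

By (16), $\pi_E(v^E)$ is Lipschitz in $\tau$, and its derivative is (13) almost everywhere. Cauchy–Schwarz, (10) and $\delta^{-2}r^{-1/2}=r^{-1/10}$ prove the $\pi_E$-average of (19).

Both averaged inequalities hold for every such $E$. So the set on which either implication fails has measure less than $1/n$. ∎

## 4 Interpolating path stationarization

### 4.1 Upper bound

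Fix a thin $A$, a set $B$, and $P\in\mathcal P_S$, and write $\psi=\psi_{A,B}$. Define

$$
\tilde\psi(P,b,t)=\psi(P,b,t)-r^{-1/2}\operatorname{tr}b+\eta\sum_k\log\det b_k .
$$

Let $\mathsf M(t)$ be its maximum over $b\in\mathcal Q$, attained at $\bar b(t)$. Testing $b_k=\eta I$ and using $\log\det\le\operatorname{tr}$ gives

$$
\psi(P,0,t)-C/r\le\mathsf M(t)\le\max_{b\in\mathcal Q}\psi(P,b,t)+C/r.\tag{21}
$$

**Proposition 5.** *Suppose that $\max_{\mathcal Q}\psi(P,\cdot,0)\le F_{A,B}+1$. Then $\bar b(t)$ is an interior stationary point, at which*

$$
\sum_kd_k\mathbb E^{(k)}|X^TX'-P^*_k|^2\le C/r,\tag{22}
$$

*and $\mathsf M'(t)\le Cr^{-1/10}$ almost everywhere. Consequently, for every $P\in\mathcal P_S$,*

$$
F_{A,B}\le\max_{b\in\mathcal Q}\psi(P,b,0)+Cr^{-1/10}.
$$

*Proof.* Since $|\partial_t\psi|\le C\delta^{-2}$, the hypothesis gives $\psi(P,b,t)\le\psi(P,0,t)+Cr^{2/5}$ on $\mathcal Q$. Where $\operatorname{tr}b=r$, the linear penalty equals $r^{1/2}$. So by (21) the maximizer is interior for large $r$. By (12), the first order condition is

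$$
\tfrac12\big(T_k(P^*)-T_k(P)\big)=r^{-1/2}I-\eta\,b_k^{-1}.\tag{23}
$$

In particular $b_k\succeq\eta I/(1+K)\succeq r^{-4}I$.

Replace $b_k^{1/2}$ in (7) by a free matrix $\lambda$, so that $b_k=\lambda^T\lambda$. Then $H$ is linear in $\lambda$, and the terms of $\tilde\psi$ other than $\mathcal L/n$ have Hessian at most $C_r$ in norm. The second order condition and (5) show that each entry of $\sqrt n\,h_k^TX$ has variance at most $C_rn$. So $\mathsf v\le C_r/n$, and Proposition 1 gives (22).

The function $\mathsf M$ is Lipschitz, and $\mathsf M'=\partial_t\psi(P,\bar b(t),t)$ almost everywhere. Combine (13), (10) and (22), and sum by parts with $Q_0^*=0$:

$$
\mathsf M'(t)\le\frac12\sum_k\langle T_k(P^*)-T_k(P),\,Q^*_k-Q^*_{k-1}\rangle+Cr^{-1/10}.
$$

By (23), the first term is at most $r^{-1/2}\operatorname{tr}Q^*_{r-1}\le Cr^{-1/10}$. The last assertion follows from (21) when the hypothesis holds, and is trivial otherwise. ∎

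### 4.2 Regular cells

A thin set $A$ is *regular* if it carries a probability measure $\pi_A$ such that

$$
A'\subset A,\quad\pi_A(A')\ge1/n\quad\Longrightarrow\quad\Lambda_{A'}\ge\Lambda_A-1/r\ \text{ on }\mathcal Q .
$$

A set $B\subset\mathbb B$ is *regular* if the same holds for $\Psi$ on $\bigcup_{\operatorname{tr}S\le K}\mathcal P_S$, with $\pi_B$ uniform on a subset of $B$. Neither notion involves $G$.

**Proposition 6.** *Each of $\Sigma$ and $\mathbb B$ has a partition into at most $n^{C_r}$ regular sets.*

*Proof.* Cut $\Sigma$ into $n^C$ thin sets and consider one of them. Let $\pi^0$ be the law of $\sigma$ on it when $H=f$. The functions $\Lambda_A$ increase with $A$ and are uniformly Lipschitz. By (5), there are a number $c_0$ and a constant $C_*=C_r$ such that on $\mathcal Q$

$$
\frac{\log\pi^0(A)}{\mathbf m_1n}-C_*\le\Lambda_A-c_0\le\frac{\log\pi^0(A)}{n}+C_* .\tag{24}
$$

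Start from a set of mass at least $e^{-(2C_*+1)n}$. If it is not regular with tolerance $1/(2r)$ under the conditioned $\pi^0$, pass to a violating subset. The sum of $\Lambda_A$ over a fixed fine net of $\mathcal Q$ drops by at least $1/(4r)$, while the mass drops by a factor of at most $n$. By (24), this can happen at most $C_r$ times. So the set contains a regular subset of relative mass at least $n^{-C_r}$.

Remove that subset and repeat. After $n^{C_r}$ rounds, the remainder has mass below $e^{-(2C_*+1)n}$. By (24), its function $\Lambda$ lies below that of the first subset removed. Merge the two. By the covering bound this raises $\Lambda$ by $o(1)$, so the merged set is regular.

The same proof applies to $\Psi$ with $\pi^0$ uniform on $\mathbb B$. Indeed, $\Phi(Z)-\Phi(0)$ and $|Z-U|^2/2\delta$ affect $\mathcal L$ by at most $C_rn$, so (24) holds again. ∎

### 4.3 Lower bound

**Proposition 7.** *Let $A$ be regular. Suppose that $B$ is regular, or that $B=\mathbb B$ and $\Phi$ is concave or separable. Then*

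$$
\min_{P\in\mathcal P_S}\max_{b\in\mathcal Q}\psi_{A,B}(P,b,0)\le F_{A,B}+Cr^{-1/10}.
$$

*Proof.* First let $B$ be regular. Put $\pi_0=\pi_A\otimes\pi_B$, and let $\Omega$ be the set where its density is positive. Choose $\epsilon=1/N\le\tau_r$ and then $\kappa$, independently of $n$, so that the constants of Proposition 4 satisfy $C_r(\epsilon^{1/4}+N\kappa)\le1/r$.

A *path* is a sequence $\vartheta=(P^l,b^l)_{0\le l<N}$ with

$$
P^l\in\mathcal P_S,\qquad b^l\in\mathcal Q_\eta:=\eta I+\mathcal Q,\qquad b^{N-1}=\eta I,
$$

where $\eta I$ denotes the constant sequence. Paths form a compact convex set whose dimension does not depend on $n$. Put

$$
a^l=\epsilon\sum_{j\ge l}\Delta P^j,\qquad\bar P=\epsilon\sum_lP^l,\qquad T^l=T(P^l).
$$

***Revealing $G$ in steps.*** Fix a path, draw $\omega\sim\pi_0$, and set $J_0=0$. Suppose that $G_1,\dots,G_l$ have been drawn, and let $\pi_l$ be the conditional density of $\omega$ given them. Let $v_l$ and $v_l^+$ be the potentials for the marginal $\pi_l$ and the parameters

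$$
\mathsf s_l=(J_l,0,a^l,b^l),\qquad\mathsf s_l^+=(J_l,\epsilon,a^{l+1},b^l).
$$

Draw $G_{l+1}$ from the law of $G$ given $\omega$ in the second system, and set $J_{l+1}=J_l+\sqrt\epsilon\,G_{l+1}$.

Given only $G_1,\dots,G_l$, the new matrix has density $e^{\mathbf m_1w_{l+1}}$ with respect to $\gamma$, where $w_{l+1}=W_0(G_{l+1})$. Conditioning the second system on $G$ shows that $v^\circ_{l+1}:=v_l^++w_{l+1}$ is the potential for $(J_{l+1},0,a^{l+1},b^l)$ and $\pi_{l+1}$. Define, at the sampled label,

$$
\Upsilon:=v_N^\circ-\sum_{l=1}^Nw_l=v_0+\sum_{l=0}^{N-1}(v_l^+-v_l)+\sum_{l=1}^{N-1}(v_l-v_l^\circ).\tag{25}
$$

When the $G_l$ are independent standard Gaussian, so is $J_N$. Hence (5) gives

$$
\mathbb Ee^{\mathbf m_1\Upsilon}=\mathbb E_\gamma\,\pi_N(e^{\mathbf m_1v_N^\circ})\le\mathbb E_\gamma\,e^{\mathbf m_1\mathcal L[H_{(J_N,0,0,\eta I)}]}\le e^{\mathbf m_1n(F_{A,B}+C/r)}.
$$

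By Markov's inequality, with probability $1-o(1)$,

$$
\Upsilon\le n(F_{A,B}+C/r).\tag{26}
$$

***Controlling $\|J_l\|$.*** While $\|J_l\|\le\rho\sqrt n$, (10) gives $|\nabla w_{l+1}|^2\le C\epsilon\delta^{-2}(n+\|G\|^2)$. Jensen's inequality gives $\mathbb E_\gamma w_{l+1}\le0$. Pisier's inequality [25] states that $\mathbb E_\gamma e^{g-\mathbb E_\gamma g}\le\mathbb E_\gamma e^{\pi^2|\nabla g|^2/8}$. Since $\mathbf m_1/\delta$ is small, it yields

$$
\mathbb E_\gamma e^{2\mathbf m_1w_{l+1}}\le e^{C\epsilon n\mathbf m_1^2/\delta^2}\le e^{\epsilon n}.
$$

So the joint density of the $G_l$, stopped when $\|J_l\|$ first exceeds $\rho\sqrt n$, has second moment at most $e^n$. Under $\gamma$, stopping has probability at most $Ne^{-2n}$. By Cauchy–Schwarz, $\max_l\|J_l\|\le\rho\sqrt n$ with probability $1-o(1)$.

***Concentration given the label.*** Call a function of $(\vartheta,\omega,G_1,\dots,G_l)$ *tame* if, uniformly in $n$, $\sigma$ and the model, it is bounded and is uniformly continuous in $(\vartheta,Z/\sqrt n,(G_j/\sqrt n)_j)$ on each set $\max_j\|G_j\|\le\rho'\sqrt n$. Distances here are Euclidean.

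Apply parts (iii) and (ii) of Proposition 2 alternately. By induction, $v_l/n$, $v_l^+/n$ and $(\log\pi_l)/n$ are uniformly continuous on these sets, as maps from $(\vartheta,(G_j/\sqrt n)_j)$ to bounded functions of $\omega$. By (15), the overlap $\hat P^l(\omega)$ of the system $\mathsf s_l$ is therefore tame.

Proposition 2 also gives three properties of the kernel that draws $G_{l+1}/\sqrt n$:

1. On the same sets, it is uniformly continuous in $\mathcal W_2$.
2. On the same sets, the operator norm has a bounded second moment.
3. It satisfies the Poincaré inequality with constant $C_r/n$.

On a bounded set, a tame function is within any given tolerance of a bounded Lipschitz function whose constant does not depend on $n$. It follows that averaging over $G_{l+1}$ preserves tameness and changes a tame function by $o(1)$ in probability.

Apply this successively to $\Pi\hat P^l$, where $\Pi$ is the projection onto $\mathcal P_S$. We obtain tame functions $\Gamma^l(\vartheta,\omega)\in\mathcal P_S$ such that $\Pi\hat P^l-\Gamma^l\to0$ in probability, uniformly in $\vartheta$. By the first assertion of Proposition 4, with probability $1-o(1)$,

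$$
|\hat P^l-\Gamma^l(\vartheta,\omega)|\le2\kappa\quad\text{for all }l.\tag{27}
$$

***Choosing the path.*** For each $\omega$, consider the continuous self-map of the set of paths given by

$$
P^l\mapsto\Gamma^l(\vartheta,\omega),\qquad b^l\mapsto\operatorname{proj}_{\mathcal Q_\eta}(b^l+T^l-T^{l+1})\quad(l\le N-2).
$$

Brouwer's theorem gives a fixed point. At a fixed point,

$$
b^l\text{ maximizes }\langle T^l-T^{l+1},\cdot\rangle\text{ on }\mathcal Q_\eta,\qquad l\le N-2.\tag{28}
$$

From the fixed points of all labels, choose a fine net whose size is bounded independently of $n$. By tameness, every label satisfies $\max_l|\Gamma^l(\vartheta,\omega)-P^l|\le\kappa$ for some $\vartheta$ in the net. So one such $\vartheta$ serves a set of labels of mass at least $c>0$, with $c$ independent of $n$. Fix it. It satisfies (28), and by (27),

$$
\max_l|\hat P^l-P^l|\le3\kappa\quad\text{with probability at least }c-o(1).\tag{29}
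$$

***Summing up.*** Fix any $b\in\mathcal Q$. Put $b^{-1}=b$, and let $v_0^\circ$ be the potential for $(0,0,\Delta\bar P,b)$ and $\pi_0$. Apply Proposition 4 at each step, conditionally on $G_1,\dots,G_l$, with $P=P^l$ and $b'=b^{l-1}$. By (25) and (29), with probability at least $c-o(1)$,

$$
\frac\Upsilon n\ge\frac{v_0^\circ}n+\frac12\sum_{l=0}^{N-1}\langle T^l,b^l-b^{l-1}\rangle-Cr^{-1/10}.\tag{30}
$$

For $0\le l\le N-2$, the coefficient of $b^l$ in this sum is $T^l-T^{l+1}$. By (28), the sum can only decrease if each such $b^l$ is replaced by $\eta I+(1-\frac{l+1}N)b$. It is therefore at least

$$
\langle T^0,\eta I\rangle-\langle T(\bar P),b\rangle\ge-\langle T(\bar P),b\rangle .
$$

The initial system and $\pi_0$ are both products. Hence $v_0^\circ=v^x(\sigma)+v^z(Z)$, where $v^x$ and $v^z$ are the potentials of the two factors. The set $A'=\{v^x<n(\Lambda_A(b)-2/r)\}$ satisfies $\Lambda_{A'}(b)\le\Lambda_A(b)-2/r$ by monotonicity of $\mathcal L$. Regularity forces $\pi_A(A')<1/n$. The same holds for $v^z$. So with probability $1-o(1)$,

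$$
v_0^\circ/n\ge\Lambda_A(b)+\Psi_B(\bar P)-4/r .
$$

This event, (26) and (30) occur together with positive probability. Hence $\psi_{A,B}(\bar P,b,0)\le F_{A,B}+Cr^{-1/10}$. Since $\bar P$ does not depend on $b$, the claim follows for regular $B$.

***Concave or separable $\Phi$.*** Now take $\pi_0=\pi_A\otimes\nu_{\bar P}$, where $\nu_{\bar P}$ is the law of $Z$ in the system defining $\Psi_{\mathbb B}(\bar P)$. Then $v^z\equiv n\Psi_{\mathbb B}(\bar P)$. By Proposition 2(ii), $(\log\pi_0)/n$ is uniformly continuous in $\vartheta$. It suffices to show that $Z$ can also be averaged out of tame functions. The path is then chosen using $\sigma$ alone, whose law does not depend on $\vartheta$, and the rest is unchanged.

Drop the restriction to $\mathbb B$. By (5), the tilted probability of $Z\notin\mathbb B$ is at most

$$
\big(\mathbb E\,e^{\Phi(Z)-\mathbb E\Phi(Z)}\mathbf 1_{Z\notin\mathbb B}\big)^{\mathbf m_1},
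$$

where $Z$ now has i.i.d. $N(0,S+\delta I)$ rows. This is $o(1)$ for large $R$. By (5) and (6), dropping the restriction changes $\mathcal L$ by $o(1)$ and the tilted law by $o(1)$ in total variation. Extend tame functions by projecting $Z$ onto $\mathbb B$.

Without the restriction, $Z=\sum_ku_k(\Delta\bar P_k)^{1/2}+\sqrt\delta\,u_{r+1}$. Given its predecessors, each $u_k$ has density proportional to $e^{\mathbf m_kW_k}$ with respect to $\gamma$, where $\mathbf m_{r+1}=1$. Here $W_k$ is an $L\sqrt n$-Lipschitz function of the $k$-th partial sum, and it changes by at most $C_rn\mathsf d$ with the parameters.

If $\Phi$ is concave, then so is $W_k$ by Prékopa's theorem, and the kernel is $1$-strongly log-concave. If $\Phi$ is separable, the kernel is a product of $K$-dimensional Gaussian laws tilted by $L$-Lipschitz functions. Such laws satisfy a log-Sobolev inequality with a constant depending only on $K$ and $L$ [26]. So (14) holds in both cases, and the argument of Proposition 2 gives properties 1–3 for these kernels, with the Euclidean norm in property 2. We can therefore average out $u_{r+1},\dots,u_1$ as before. ∎

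### 4.4 Connecting everything together

**Theorem 1.** *Fix $\alpha,K,L$ and $\theta_1,\dots,\theta_D$. There are $C$ and $r_0$ such that the following holds for every $r\ge r_0$, every $n\ge n_0(r)$, and every nested model.*

*Let $\mathcal A$ and $\mathcal B$ be any partitions of $\Sigma$ and $\mathbb B$ into at most $e^{\sqrt n}$ regular sets; such partitions exist by Proposition 6. If $\Phi$ is concave or separable, one may instead take $\mathcal B=\{\mathbb B\}$. With $S(A)$ the Gram matrix of the cell $A$,*

$$
\Big|F-\max_{A\in\mathcal A,\,B\in\mathcal B}\ \min_{P\in\mathcal P_{S(A)}}\ \max_{b\in\mathcal Q}\Big\{\Lambda_A(b)+\Psi_B(P)-\tfrac12\langle T(P),b\rangle\Big\}\Big|\le Cr^{-1/10}.\tag{31}
$$

*Moreover, let $A,B,\bar P$ be optimal. Then the points $\bar b(t)$ are stationary for $\tilde\psi(\bar P,\cdot,t)$, the overlaps $X^TX'$ concentrate there in the sense of (22), and*

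$$
\sup_{0\le t\le1}\big|\tilde\psi(\bar P,\bar b(t),t)-F\big|\le Cr^{-1/10}.\tag{32}
$$

*Proof.* Let $\Phi_\delta(U)=\log\int_{\mathbb B}e^{\Phi(Z)}\varphi_\delta(Z-U)\,dZ$. Since $\Phi$ is Lipschitz, $\Phi_\delta\le\Phi+Cn\sqrt\delta$ everywhere. For large $R$, also $\Phi_\delta\ge\Phi-Cn\sqrt\delta$ on $|U|\le\rho\sqrt{Kn}$. By definition,

$$
nF_{\Sigma,\mathbb B}=\frac1{\mathbf m_1}\log\mathbb E_\gamma\exp\big(\mathbf m_1\mathcal N[f+\Phi_\delta(GX)]\big).
$$

The function $\mathcal N[f+\Phi(GX)]$ is $C\sqrt n$-Lipschitz in $G$. Gaussian concentration gives $F_{\Sigma,\mathbb B}\le F+C\sqrt\delta+C\mathbf m_1$. With probability at least $1/2$, this function exceeds $nF-C\sqrt n$ and $\|G\|\le\rho\sqrt n$. Hence $F_{\Sigma,\mathbb B}\ge F-C\sqrt\delta-o(1)$. Note that $\sqrt\delta=r^{-1/10}$.

The covering bound gives $F_{\Sigma,\mathbb B}=\max_{A,B}F_{A,B}+o(1)$. Propositions 5 and 7 now give (31).

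By Proposition 7, the optimal $\bar P$ satisfies the hypothesis of Proposition 5. By (21), $\mathsf M(0)\le F+Cr^{-1/10}$ and $\mathsf M(1)\ge F-Cr^{-1/10}$. Since $\mathsf M'\le Cr^{-1/10}$, (32) follows. ∎

Relations (32) and (31) are the unconditional counterparts of Theorem 3 and Corollary 1 of [11]. We record two consequences.

**Corollary 1.** *Fix $\alpha,\beta,p>0$ and $s\ne0$, and let $m\le\alpha n$. For all finite $\bar{\mathcal X}$, all finite subsets $\mathcal X,\mathcal Y$ of the unit balls, and every $f$, relations (31) and (32) hold for the model (3), with $F=\lceil p\rceil\,\Xi$. For $p\le1$ the components of $P$ and $b$ are scalars. For $s<0$ one may take $\mathcal B=\{\mathbb B\}$.*

*Proof.* In (3) one has $L=|s|\beta\sqrt K$, and $\Phi$ is concave when $s<0$. ∎

For binary perceptrons the cells are explicit. Let $\phi,\bar\phi:\mathbb R\to\mathbb R$ be Lipschitz, let $\chi$ be continuous, and let $m/n\to\alpha$. With $x,\bar x\in\{\pm n^{-1/2}\}^n$, define

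$$
\mathcal S_n(p)=\frac1{pn}\mathbb E\log\sum_{\bar x}\Big(\sum_x\exp\Big(n\chi(\bar x^Tx)+\sum_{j=1}^m\big[\phi((Gx)_j)+\bar\phi((G\bar x)_j)\big]\Big)\Big)^p .
$$

Put $q=\lceil p\rceil$. For a law $\mu$ of a row vector $\mathbf e=(e_0,\dots,e_q)\in\{\pm1\}^{q+1}$, let $S^\mu=\mathbb E_\mu\mathbf e^T\mathbf e$. Define the single-row quantities

$$
\Lambda^\mu(b)=\inf_g\Big\{\mathcal L\Big[g(\mathbf e)+\sum_k\langle h_kb_k^{1/2},\mathbf e\rangle\Big]-\mu(g)\Big\},
$$

$$
\Psi^1(P)=\mathcal L\Big[q\bar\phi(z_0)+\sum_{i=1}^q\phi(z_i)+\log\varphi_\delta\Big(z-\sum_ku_k(\Delta P_k)^{1/2}\Big)\Big].
$$

Here $e_0$ is summed with exponent $p/q$, while $e_1,\dots,e_q$ and $z\in\mathbb R^{q+1}$ have exponent one.

**Corollary 2.** *For every $p>0$ both limits below exist, and*

$$
\lim_{n\to\infty}\mathcal S_n(p)=\frac1q\lim_{r\to\infty}\ \max_\mu\min_{P\in\mathcal P_{S^\mu}}\max_{b\in\mathcal Q}\Big\{\sum_{i=1}^q\chi(S^\mu_{0i})+\Lambda^\mu(b)+\alpha\Psi^1(P)-\tfrac12\langle T(P),b\rangle\Big\}.
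$$

*The maximal local entropy $\mathcal S_n(\infty)$, in which $\bar x$ is optimized, converges to the limit of this expression as $p\to\infty$.*

*Proof.* Take $X=[\bar x,x^1,\dots,x^q]$, so that $\Phi$ is separable. Cut $\Sigma$ according to the empirical law $\mu$ of the rows of $\sqrt nX$. There are polynomially many cells, and each is thin.

Row permutations act transitively on a cell $A$ and preserve $\Lambda$. If $A'\subset A$ has density at least $1/n$, then $Cn^2$ random translates of $A'$ cover $A$ with positive probability. By the covering bound, $A$ is regular.

The sum $\sum_{i\le n}g(\mathbf e_i)$ over the rows is constant on $A$. Adding it and dropping the restriction to $A$ gives $\Lambda_A\le\sum_i\chi(S^\mu_{0i})+\Lambda^\mu$. For the optimal $g$, set to $-\infty$ off the support of $\mu$, the rows are i.i.d. with law $\mu$ under the tilted law. Then $A$ has probability at least $n^{-C}$, so (5) gives the reverse inequality up to $o(1)$. The end of Section 4.3 shows that $\Psi_{\mathbb B}=\alpha\Psi^1+o(1)$.

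The function $\mu\mapsto\Lambda^\mu(b)$ is finite, concave and upper semicontinuous on a simplex, hence continuous. It is also uniformly Lipschitz in $b$, and $\mathcal P_S=S^{1/2}\mathcal P_IS^{1/2}$ varies continuously with $S$. So for fixed $r$, the variational value in (31) converges to the displayed maximum. Letting $r\to\infty$ proves the formula. The last assertion follows from $0\le\mathcal S_n(p)-\mathcal S_n(\infty)\le(\log2)/p$. ∎

Finally, some enlargement of the decoupled function of [11] is unavoidable. By the next proposition, no fixed combination of minima and maxima of that function can give $\Xi$ for all sets.

**Proposition 8.** *Let $p=2$ and $s=-1$. There are two sequences of unit-norm data whose values of $\Xi$ stay bounded apart, but whose functions $\psi_1(\mathbf p,\mathbf q,\mathbf m,0)$ from [11], normalized as in (1), differ by $O(1/n)$. This bound is uniform over all lifting levels and all parameters with innermost exponent one, as in Theorem 3 there.*

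*Proof.* Take a large $\lambda$ with $e^{2\lambda^2}\in\mathbb N$, and let $m=\lfloor n/\lambda^3\rfloor$ and $\beta=\lambda\sqrt{m/n}$. Let $\mathcal Y$ list each $y\in\{\pm m^{-1/2}\}^m$ with multiplicity $e^{2\lambda^2\#\{j:\,y_j<0\}}$. Up to a constant, which we drop, the innermost factor in (1) is $\exp\sum_j\phi((Gx)_j)$ with

$$
\phi(z)=-\log\cosh(\lambda(z-\lambda)).
$$

Let $\mathcal X=\{\pm n^{-1/2}\}^n$, and index the references by pairs $(\varrho,\bar x)$ with $\bar x\in\mathcal X$. Let $e^{f}$ be $(2^{-n}w_\varrho)^{1/2}$ times the product law on $\mathcal X$ with mean $\sqrt\varrho\,\bar x$, zero weights being allowed. Here

$$
w_\varrho=e^{-m\lambda^2\gamma_\varrho/2},\qquad\gamma_\varrho=\log_2(1+\varrho).
$$

The first sequence uses $\varrho\in\{0,1\}$, and the second uses $\varrho\in\{0,\frac12,1\}$.

The decoupled function of [11] sees the references only through the function

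$$
h\mapsto\sum_{\varrho,\bar x}\Big(\sum_xe^{f+\sqrt n\,h^Tx}\Big)^2=\sum_\varrho w_\varrho\prod_i\cosh^2(h_i)\,(1+\varrho\tanh^2h_i).
$$

Since $1+\varrho t\le(1+t)^{\gamma_\varrho}$ on $[0,1]$, the term $\varrho=\frac12$ is at most a weighted geometric mean of the other two. Including it multiplies the sum by at most $2$. This proves the $O(1/n)$ bound.

For the first sequence, use Jensen's inequality together with $e^{\phi(z)}\le2e^{\lambda(z-\lambda)}$ and $e^{2\phi(z)}\le4e^{\lambda(z-\lambda)}$. With $x,x'$ independent and uniform,

$$
2n\Xi\le\log\Big(4^me^{-m\lambda^2}\big(1+\mathbb Ee^{m\lambda^2x^Tx'}\big)\Big)\le-m\big(\lambda^2-O(\lambda)\big).
$$

For the second, keep only $\varrho=\frac12$. This term is $w_{1/2}$ times an average over pairs $(x,x')$ whose coordinates are i.i.d. pairs of scaled signs with correlation $\frac12$. Apply the Gibbs variational inequality with this law tilted by $\exp(\frac{2\lambda}3\mathbf 1^TG(x+x'))$.

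Expand coordinatewise in the tilt, which has order $\lambda^{-1/2}$. The expected relative entropy is $m(\frac23\lambda^2+O(\lambda))$, and $\mathbb E|\mathbf 1^TGx/m-\lambda|=O(1)$. The part of $G$ orthogonal to $\mathbf 1$ is independent of the tilted pair. So $\mathbb E\sum_j|(Gx)_j-\lambda|=O(m)$, and likewise for $x'$. Since $\phi(z)\ge-\lambda|z-\lambda|$,

$$
2n\Xi\ge-m\Big(\big(\tfrac23+\tfrac12\log_2\tfrac32\big)\lambda^2+O(\lambda)\Big)\ge-m\big(0.96\lambda^2+O(\lambda)\big).
$$

For large $\lambda$ the two bounds are separated. ∎

## 5 Conclusion

The nested free energy of [11] is given by a decoupled min-max formula on the best regular cell, for all sets, couplings and positive exponents. The existence of a suitable path and the concentration of overlaps are proved rather than assumed. The same argument covers deeper nesting and non-separable Lipschitz losses, and for binary perceptrons it gives a single-row formula for the local entropy.

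We do not claim that the scalar hypothesis of [11] holds as stated; our path belongs to the enlarged function (8). The threshold $n_0(r)$ is not explicit, and the exponent $1/10$ has not been optimized. Hard constraints and negative $p$ are not covered.

## References

[1] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 1962.

[2] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[3] F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.* 233, 2003.

[4] M. Talagrand. The Parisi formula. *Ann. of Math.* 163, 2006.

[5] D. Panchenko. *The Sherrington–Kirkpatrick Model.* Springer, 2013.

[6] M. Stojnic. Bilinearly indexed random processes – stationarization of fully lifted interpolation. Preprint, 2023.

[7] C. Baldassi, A. Ingrosso, C. Lucibello, L. Saglietti, R. Zecchina. Subdominant dense clusters allow for simple learning and high computational performance in neural networks with discrete synapses. *Phys. Rev. Lett.* 115, 2015.

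[8] C. Baldassi, C. Borgs, J. Chayes, A. Ingrosso, C. Lucibello, L. Saglietti, R. Zecchina. Unreasonable effectiveness of learning neural networks. *PNAS* 113, 2016.

[9] D. Barbier, A. El Alaoui, F. Krzakala, L. Zdeborová. On the atypical solutions of the symmetric binary perceptron. arXiv:2310.02850.

[10] M. Stojnic. Rare dense solutions clusters in asymmetric binary perceptrons – local entropy via fully lifted RDT. arXiv:2506.19276.

[11] M. Stojnic. A large deviation view of stationarized fully lifted blirp interpolation. arXiv:2506.19273.

[12] J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. *Probab. Math. Phys.* 2, 2021.

[13] H.-B. Chen, V. Issa, J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636.

[14] H.-B. Chen, J.-C. Mourrat. Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710.

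[15] J. Boursier, J.-C. Mourrat. Free energy of non-convex multi-species Ising spin glasses with external fields. arXiv:2610.18350.

[16] J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat. Free energy of non-convex vector spin glasses. arXiv:2610.18744, version of December 2026.

[17] F. Camilli, P. Contucci, E. Mingione. Interpolation is all you need: mean-field spin-glasses beyond convexity. arXiv:2612.24240.

[18] OpenAI. The free energy of the Ising random perceptron; The free energy of the spherical random perceptron. Preprints, github.com/openai/math, September 2026.

[19] H.-B. Chen, J.-C. Mourrat. On Hamilton–Jacobi equations and perceptron models. arXiv:2611.20870.

[20] A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. arXiv:2612.20278.

[21] J. Barbier, N. Macris. The adaptive interpolation method. *Probab. Theory Related Fields* 174, 2019.

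[22] F.-H. Ho. Convergence of the free energy of vector spin glasses with non-convex interactions. arXiv:2609.39307.

[23] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[24] D. Cordero-Erausquin. On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities. *Adv. Math.* 351, 2019.

[25] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[26] S. Aida, I. Shigekawa. Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. *J. Funct. Anal.* 126, 1994.
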